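# Testing association from the $p$-dimensional marginal of a stationary sequence with a smooth positive density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well one can test whether the $p$-dimensional marginal of a stationary sequence is associated. We assume that this marginal has a density on $[0,1]^p$ that is bounded away from zero and Hölder of order $s\ge1$, that dependence decays geometrically, and that the constants of the model are known. When these constants are large enough, the smallest total variation distance from association that can be detected uniformly is, up to logarithmic factors, $n^{-1/2}$ for $p=2,3$ and $n^{-(s+1)/(2s+p-1)}$ for $p\ge4$. A test based on a kernel estimator attains this rate. The proof shows that the monotone sets which come closest to violating association are determined by a set of codimension two.

**Keywords:** Association, Kernel estimator, Minimax testing, Optimal bandwidth, Total variation.

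## 1 Introduction and assumptions

Nonparametric estimation under positive dependence usually starts by assuming association, in the sense of [Esary et al., 1967]. Under this assumption, Cai and Roussas [Cai and Roussas, 1998] studied the kernel estimator of the marginal distribution function. Azevedo and Oliveira [Azevedo and Oliveira] treated the distribution function $F_p$ of $p$ consecutive terms. For $p\ge2$ an estimate of $F_p$ carries information about the assumption itself. We ask how accurately it allows association to be checked.

There are tests for the weaker property of positive quadrant dependence [Scaillet, 2005], [Gijbels et al., 2010]. For the stronger property of total positivity, there is a test for binary variables [Bartolucci and Forcina, 2000] and a minimax estimation theory in dimension two [Hütter et al., 2020]. In [Arias-Castro et al., 2015] and [Ćmiel and Ledwina, 2020] the null hypothesis is independence. We know of no earlier minimax result in which the null hypothesis is association.

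Fix $p\ge2$, order $I=[0,1]^p$ coordinatewise, and put $\mathbf 1=(1,\dots,1)$. An *upper set* is a Borel set with nondecreasing indicator, and a *lower set* is the complement of an upper set. Lebesgue measure is written $|\cdot|$, and distances between points use the maximum norm.

**Definition 1.1** For a possibly signed measure $P$ of total mass one on $I$, let
$$c_P(U,V)=P(U\cap V)-P(U)P(V),\qquad \Delta(P)=\sup_{U,V\text{ upper}}\{-c_P(U,V)\}.$$
A probability $P$ is *associated* if $\Delta(P)=0$. Its distance from association is
$$\rho(P)=\inf_{Q\text{ associated}}\ \sup_E|P(E)-Q(E)|.$$
A sequence is associated if all its finite dimensional laws are.

Integrating over level sets shows that $\mathrm{Cov}_P(\varphi,\psi)\ge-\Delta(P)$ for all nondecreasing $\varphi,\psi:I\to[0,1]$. So this is the usual notion of association. Product measures are associated [Harris, 1960], [Esary et al., 1967].

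**Definition 1.2** Let $u_1,\dots,u_R$ be an orthonormal basis of the polynomials of degree less than $s$ on $[0,1)^p$, extended by zero. For a bandwidth $h=2^{-J}$ and $k\in\mathcal G=\{0,\dots,2^J-1\}^p$, put $u_{a,k}(x)=u_a(x/h-k)$. Let $P_n$ be the empirical measure of the windows $(X_{i+1},\dots,X_{i+p})$, $0\le i\le n-p$. The estimator $\hat P_n$ is the measure with density
$$\hat f_n(x)=\int K_h(x,y)\,dP_n(y),\qquad K_h(x,y)=h^{-p}\sum_{a,k}u_{a,k}(x)u_{a,k}(y).$$

We use this projection kernel because it needs no boundary correction.

**Assumptions**

(A1) $\{X_i\}$ is strictly stationary, and the law $P$ of $(X_1,\dots,X_p)$ has a density $f$ on $I$ with $1/M\le f\le M$.

(A2) For some $s\ge1$, the derivatives of $f$ up to order $r=\lceil s\rceil-1$ are bounded by $M$, and those of order $r$ are $(s-r)$-Hölder with constant $M$.

(A3) For all integers $K,k\ge1$, the strong mixing coefficient of $\{\lfloor KX_i\rfloor\}$ at lag $k$ is at most $MK^2e^{-k/M}$.

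(A4) With $\lambda=(\log n)^2/n$, the bandwidth $h$ is the largest power of $2$ not exceeding $\lambda^{1/(2s+p-1)}$.

**Remark 1.3** Condition (A3) holds, for a suitable $M$, under geometric strong mixing. It also holds for associated sequences that satisfy (A1) and have geometrically decreasing covariances. To see this, put $\xi_i=\lfloor KX_i\rfloor$. If an event $E$ depends on finitely many $\xi_i$, both functions $\sum\xi_i\pm1_E$ are nondecreasing in these variables. As in [Newman, 1980], this gives
$$|\mathrm{Cov}(1_E,1_{E'})|\le\sum_{i,j}\mathrm{Cov}(\xi_i,\xi_j),$$
where $i$ and $j$ run over the indices involved in $E$ and $E'$. Each term is at most $CK^2\mathrm{Cov}^{1/3}(X_i,X_j)$, by the inequality $\mathrm{Cov}(1_{X_i\le x},1_{X_j\le y})\le C\,\mathrm{Cov}^{1/3}(X_i,X_j)$ for associated variables with bounded densities [Bagai and Prakasa Rao, 1991].

Our main result, Corollary 5.5, says that under (A1)–(A3), with $M$ large enough, the minimax rate for testing association in the distance $\rho$ is $n^{-\gamma}$ up to powers of $\log n$, where
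$$\gamma=\min\Big\{\frac12,\ \frac{s+1}{2s+p-1}\Big\}.$$

For comparison, with independent observations the rate for estimating $P$ in total variation is $n^{-s/(2s+p)}$. The probabilities of upper sets, which define association, cannot be estimated uniformly faster than $n^{-(s+1)/(2s+p)}$ (Remark 5.6). For $p\ge3$, testing association is therefore polynomially easier than estimating these probabilities. This contrasts with tests of positivity or monotonicity of a signal, which are essentially as hard as estimation [Juditsky and Nemirovski, 2002]. We do not determine the logarithmic factors or treat $s<1$, and we make no claim about the computational cost of the test.

Constants $c,C$ and those in $O(\cdot)$ depend only on $p,s,M$. We often use the following fact, in which a set *cuts* a cell if the cell meets both the set and its complement:
$$\text{an upper set cuts at most } dN^{d-1}\text{ cells of a product partition of }[0,1)^d\text{ with }N\text{ cells per side.}\tag{1}$$
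Indeed, it cuts at most one cell on each diagonal $\{k+j\mathbf 1:j\in\mathbb Z\}$.

## 2 The distance from association

We first show that small negative covariances can be removed by changing a small amount of mass. Write $F_p(x)=P([0,x])$ and $\bar F_p(x)=P([x,\mathbf 1])$.

**Theorem 2.1** *For every probability $P$ on $I$ with $\Delta=\Delta(P)>0$,*
$$\frac\Delta3\le\rho(P)\le4\int\frac{\Delta}{\Delta+F_p\bar F_p}\,dP.$$
*If $P$ has a density between $1/M$ and $M$, then $\rho(P)\le C\Delta\log^p(1/\Delta)$.*

**Proof:** The first inequality holds because $|c_P-c_Q|$ is at most three times the total variation distance between $P$ and $Q$.

Call the integral $m$, and define
$$dP'=\frac{F_p\bar F_p}{\Delta+F_p\bar F_p}\,dP,\qquad Q=\frac{P'+2m\delta_0+2m\delta_{\mathbf 1}}{1+3m}.$$
The mass of $P'$ is $1-m$, so $Q$ is a probability. Both $P$ and $Q$ dominate $P'/(1+3m)$, so their distance is at most $4m$. We show that $Q$ is associated.

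Let $U,V$ be upper sets other than $\emptyset$ and $I$. By symmetry assume $P(U)\le P(V)$. Put $D=I\setminus V$, $\alpha=P(U)$ and $\beta=P(D)$. Then $\alpha+\beta\le1$ and $P(U\cap D)\le\alpha\beta+\Delta$.

At every point of $U\cap D$ we have $\bar F_p\le\alpha$ and $F_p\le\beta$. Hence
$$P'(U\cap D)\le\frac{\alpha\beta}{\Delta+\alpha\beta}\,P(U\cap D)\le\alpha\beta.$$
Now $\mathbf 1\in U\setminus D$, $0\in D\setminus U$, and $\alpha+\beta\ge4\alpha\beta$. Therefore
$$Q(U)Q(D)\ge\frac{(\alpha+m)(\beta+m)}{(1+3m)^2}\ge\frac{\alpha\beta}{1+3m}\ge Q(U\cap D),$$
which says that $c_Q(U,V)\ge0$.

For the last assertion, note that $\Delta\le1/4$ and $F_p\bar F_p\ge M^{-2}\prod x_i(1-x_i)$. The complement of $[\Delta,1-\Delta]^p$ contributes at most $2pM\Delta$ to $m$. The cube itself contributes at most $M^3\Delta(2\log(1/\Delta))^p$. ∎

## 3 The behavior of nearly extremal pairs

In this section and the next, the laws considered have densities, so we work on $[0,1)^p$ with half-open cells. A pair of upper sets divides the cube into
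$$W=U\cap V,\qquad L=(U\cup V)^c,\qquad A=U\setminus V,\qquad B=V\setminus U.$$
No point of $A$ is comparable with a point of $B$. For every probability $Q$,
$$c_Q(U,V)=Q(W)Q(L)-Q(A)Q(B).\tag{2}$$
The *excess* of the pair is $t=c_P(U,V)+\Delta(P)\ge0$. The next lemma shows that when the excess is small, $W$ and $L$ come within distance $r$ of each other only on a set of volume about $r^2$.

**Lemma 3.1** *Suppose (A1) and (A2) hold. For every pair of upper sets and every $r>0$, the set*
$$G_r=\{x\in[9pr,1-9pr]^p:\ x+r\mathbf 1\in W,\ x-r\mathbf 1\in L\}$$
*satisfies $|G_r|\le C(t+r^2)$.*

**Proof:** We may assume $18pr\le1$. Divide the cube into cells of side $\ell=1/N$, where $N=\lfloor1/(4pr)\rfloor$, so that $4pr\le\ell\le8pr$. Let $q_k$ be the $P$-mass of cell $k$.

For a nondecreasing $\Phi:\{0,\dots,N-1\}^p\to[0,1]$, put $\langle\Phi\rangle=\sum q_k\Phi(k)$ and $\Phi^\pm(k)=\Phi(k\pm\mathbf 1)$, with each coordinate truncated to $\{0,\dots,N-1\}$. We claim that
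$$\langle\Phi^+\rangle-\langle\Phi^-\rangle=O(\ell),\qquad\langle\Phi^+\rangle+\langle\Phi^-\rangle=2\langle\Phi\rangle+O(\ell^2).\tag{3}$$

On a grid of dimension $d$, each of the sums $\sum(\Phi^+-\Phi)$ and $\sum(\Phi-\Phi^-)$ is at most $2dN^{d-1}$. This is because the untruncated terms telescope along diagonals, and at most $dN^{d-1}$ terms are truncated. The first relation in (3) follows.

For the second, consider $\langle\Phi^+-\Phi\rangle-\langle\Phi-\Phi^-\rangle$. Its untruncated terms add up to
$$\sum_k(q_k-q_{k+\mathbf 1})\big(\Phi(k+\mathbf 1)-\Phi(k)\big)=O(\ell^{p+1}N^{p-1}),$$
since $f$ is Lipschitz. Each truncated term lies on a face of the grid, and the corresponding shift maps that face into itself. By the bound above with $d=p-1$, these terms add up to $O(\ell^pN^{p-2})$. This proves (3).

Let $\varphi(k)$, $\psi(k)$ and $\chi(k)$ be the proportions of the volume of cell $k$ occupied by $U$, $V$ and $W$. These functions are nondecreasing. Also $\varphi\psi\le\chi$, because the uniform law on a cell is associated. By (1) and the Lipschitz property of $f$, the numbers $\langle\varphi\rangle,\langle\psi\rangle,\langle\chi\rangle$ are within $O(\ell^2)$ of $P(U),P(V),P(W)$. Thus
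$$\langle\varphi\psi\rangle-\langle\varphi\rangle\langle\psi\rangle\le c_P(U,V)+O(\ell^2).$$

Put $E=\langle(\varphi^+-\varphi^-)(\psi^+-\psi^-)\rangle$. Applying (3) to $\varphi\psi$, $\varphi$ and $\psi$ gives
$$\langle\varphi^+\psi^-\rangle+\langle\varphi^-\psi^+\rangle=2\langle\varphi\psi\rangle-E+O(\ell^2),$$
$$\langle\varphi^+\rangle\langle\psi^-\rangle+\langle\varphi^-\rangle\langle\psi^+\rangle=2\langle\varphi\rangle\langle\psi\rangle+O(\ell^2).$$
The difference of the left sides is $\mathrm{Cov}_P(\varphi^+,\psi^-)+\mathrm{Cov}_P(\varphi^-,\psi^+)$, which is at least $-2\Delta(P)$. Hence $E\le2t+O(\ell^2)$.

Finally, suppose that cell $k$ meets $G_r$. Then no truncation occurs at $k$. A proportion at least $(1-r/\ell)^p\ge3/4$ of cell $k+\mathbf 1$ lies in $W$, and at least the same proportion of cell $k-\mathbf 1$ lies in $L$. So $k$ contributes at least $q_k/4\ge\ell^p/(4M)$ to $E$. All contributions to $E$ are nonnegative, and therefore $|G_r|\le4ME$. ∎

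We next discard pairs that cannot determine $\Delta$. The removal of redundant pairs for binary variables goes back to [Walkup, 1968].

**Definition 3.2** A pair of upper sets is *reduced* if both of the following hold:

- every point of $W$ lies above a point of $W$ that is within distance $h$ of a point of $L$;
- every point of $L$ lies below a point of $L$ that is within distance $h$ of a point of $W$.

**Lemma 3.3** *For a probability $Q$ with bounded density, the supremum defining $\Delta(Q)$ may be restricted to reduced pairs.*

**Proof:** By (1), it is enough to consider upper sets that are unions of cells of an arbitrarily fine grid, of mesh at most $h/2$. Perform the following operations for as long as possible. If a minimal cell of $W$ is minimal in $U$ or in $V$, delete it from that set. If a maximal cell of $L$ is maximal in $U^c$ or in $V^c$, add it to $U$ or to $V$ respectively.

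Each operation keeps both sets upper and moves one cell from $W\cup L$ to $A\cup B$. So the process ends, and by (2) it never increases $c_Q$.

At the end, a minimal cell $z$ of $W$ has neighbors $z-e_i\in A$ and $z-e_j\in B$, with $i\ne j$. The cell $z-e_i-e_j$ lies below both, so it belongs to $L$. This gives the first property in Definition 3.2. The second is symmetric. ∎

For a pair of upper sets of a finite grid, define its *complexity* as the largest of three numbers: the number of minimal points of $W$, the number of maximal points of $L$, and the number of nearest neighbor components of $A\cup B$.

Neighbors are comparable, so each component lies entirely in $A$ or entirely in $B$. The pair is thus determined by the two lists of points and one bit for each component. On a grid with at most $n$ points per side, it follows that
$$\text{at most } n^{Cm}\text{ pairs have complexity at most } m\qquad(m\ge1).\tag{4}$$

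**Lemma 3.4** *Suppose (A1) and (A2) hold. Let $\ell=2^{-j}\in[h,1]$ and $v\in[0,h)^p$. The trace of a reduced pair on $\Lambda=(v+\ell\mathbb Z^p)\cap[0,1)^p$ has complexity at most $C(t+\ell^2)\ell^{-p}$.*

**Proof:** Call $x\in\Lambda$ *inner* if its distance from the boundary of the cube is at least $28p\ell$. Call it a *contact point* if it is within $2\ell$ of a point of $W$ and of a point of $L$. For an inner contact point $x$, the cube $x+[0,\ell)^p$ lies in $G_{3\ell}$. By Lemma 3.1 there are at most $C(t+\ell^2)\ell^{-p}$ such points.

The points that are not inner lie in boundedly many coordinate hyperplanes. An antichain, that is, a set of pairwise incomparable points, has at most $\ell^{2-p}$ points in each of these. It therefore suffices to represent each of the three numbers by an antichain whose inner points are contact points.

Let $x$ be minimal in $W\cap\Lambda$, and take $y\le x$ as in Definition 3.2. The least point of $\Lambda$ above $y$ belongs to $W$, so it equals $x$. Thus $x$ is within $\ell$ of $y$ and is a contact point. The maximal points of $L\cap\Lambda$ are treated symmetrically.

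In each component of $(A\cup B)\cap\Lambda$, choose a point $x$ maximizing $x_1-x_2$. If $x$ is inner, then $x+\ell e_1$ and $x-\ell e_2$ lie outside $A\cup B$. They must belong to $W$ and $L$ respectively, so $x$ is a contact point. The chosen points form an antichain, because $A\cup B$ contains every point lying between two of its points. ∎

## 4 Convergence rate of the estimator

We now use a chaining argument of the kind that is standard for lower layers [Dudley, 1999]. At scale $\ell$, the class of all upper sets has entropy of order $\ell^{1-p}$. Lemma 3.4 replaces this, up to a logarithm, by $\ell^{2-p}$ plus a term that the excess will absorb.

For $S\subset\mathcal G$, put
$$Z_a(S)=(P_n-P)\Big(\sum_{k\in S}u_{a,k}\Big).$$
Identify each point of $\{0,\dots,2^j-1\}^p$ with the corresponding dyadic block of $\mathcal G$. Let $\mathcal S_{j,m}$ consist of the sets $U$, $V$ and $U\cap V$ coming from pairs of complexity at most $m$ on that grid, and put $\mathcal S_{-1,m}=\{\emptyset\}$. Let $\mathcal E_{j,m}$ consist of the differences $E=S\setminus S'$ with $S\in\mathcal S_{j,m}$, $S'\in\mathcal S_{j-1,m}$ and $h^p\,\#E\le2p2^{-j}$.

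**Lemma 4.1** *Suppose (A1)–(A4) hold and $n\ge n_0(p,s,M)$. With probability at least $1-1/n$, we have $\hat f_n\ge0$ and*
$$|Z_a(E)|\le C\big(\sqrt{m2^{-j}\lambda}+m\lambda\big)\quad\text{for all }a,\ 0\le j\le J,\ m\ge1,\ E\in\mathcal E_{j,m}.\tag{5}$$

**Proof:** Take $K=n/h$ and $q=\lceil C_1\log n\rceil$. Split the windows into $q$ subsamples according to their index modulo $q$, and round each coordinate by $x\mapsto\lfloor Kx\rfloor$.

A rounded window almost surely takes one of $K^p$ values. Sum the bound in (A3) over these values. This shows that the joint law of a rounded window and its predecessors in the same subsample is within $MK^{p+2}e^{-(q-p)/M}$, in total variation, of the product of the two marginal laws. For $C_1$ large, each rounded subsample is therefore within $n^{-3}$ of an independent one.

So, outside an event of probability $n^{-3}$, a subsample has the same rounded values as an independent sample from $P$. Rounding determines the cell of side $h$. Replacing the subsample by the independent sample thus changes every sum of the type $Z_a(S)$ by at most $C/(Kh)\le C\lambda$.

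The independent sample has size at least $cn/\log n$. For $E\in\mathcal E_{j,m}$, the function $\sum_{k\in E}u_{a,k}$ is bounded by $C$ and has variance at most $C2^{-j}$. By (4), $\#\mathcal E_{j,m}\le n^{Cm}$. Bernstein's inequality and a union bound give (5) for this sample, except with probability $n^{-3}$. In the same way, $|Z_a(\{k\})|\le C(\sqrt{h^p\lambda}+\lambda)$ for all $a$ and $k$, except with probability $n^{-3}$.

These bounds pass to $P_n$, which is a convex combination of the empirical measures of the $q$ subsamples. The bound for single cells gives
$$\|\hat f_n-\mathbb E\hat f_n\|_\infty\le C\big(\sqrt{\lambda h^{-p}}+\lambda h^{-p}\big)\le Ch^{s-1/2}.$$
By Taylor's formula, $\|\mathbb E\hat f_n-f\|_\infty\le Ch^s$. Since $f\ge1/M$, the estimator is nonnegative for large $n$. ∎

**Theorem 4.2** *Suppose (A1)–(A4) hold. There is $C_0=C_0(p,s,M)$ such that, for $n\ge n_0(p,s,M)$,*
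$$\Pr\big(|\Delta(\hat P_n)-\Delta(P)|>C_0n^{-\gamma}\log^2n\big)\le1/n.$$

**Proof:** Work on the event of Lemma 4.1, where $\hat P_n$ is a probability. Put $\varepsilon=n^{-\gamma}\log^2n$. Fix a reduced pair with excess $t$, and let $S$ be one of $U$, $V$ and $W$.

For $y\in[0,1)^p$ and $0\le j\le J$, define
$$S_j(y)=\{k\in\mathcal G:\ 2^{-j}\lfloor2^{j-J}k\rfloor+hy\in S\},\qquad S_{-1}(y)=\emptyset.$$
A change of variables in each cell gives
$$\int_S(\hat f_n-\mathbb E\hat f_n)=\sum_a\int_{[0,1)^p}u_a(y)\,Z_a(S_J(y))\,dy.\tag{6}$$

The sets $S_j(y)$ increase with $j$. For $j\ge1$, the difference $S_j(y)\setminus S_{j-1}(y)$ lies in blocks of level $j-1$ that are cut by $S_J(y)$. By (1) and Lemma 3.4, each difference belongs to $\mathcal E_{j,m}$ with $m\le C(t+\ell^2)\ell^{-p}$, where $\ell=2^{-j}$.

Sum (5) over $j$ and use $\lambda\le Ch^{2s+p-1}$. The absolute value of (6) is at most
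$$C\Big(\sqrt\lambda\sum_{j=0}^J2^{j(p-3)/2}+\sqrt t\,h^s+t\,h^{2s-1}+h^{2s}\Big).$$
The first term is $O(\sqrt\lambda)$ for $p=2$, $O(\sqrt\lambda\log n)$ for $p=3$, and $O(h^{s+1})$ for $p\ge4$. In all cases it is $O(\varepsilon)$. Since $s\ge1$, we also have $h^{2s}\le h^{s+1}\le C\varepsilon$. By the arithmetic-geometric mean inequality, the whole bound is at most $t/6+C\varepsilon$ for large $n$.

The bias $\mathbb E\hat f_n-f$ integrates to zero on each cell. By (1), its integral over $S$ is $O(h^{s+1})$. Adding the errors for the three sets $S$, we obtain
$$|c_{\hat P_n}(U,V)-c_P(U,V)|\le t/2+C\varepsilon.$$
Since $-c_P(U,V)=\Delta(P)-t$, every reduced pair satisfies
$$\Delta(P)-\tfrac32t-C\varepsilon\le-c_{\hat P_n}(U,V)\le\Delta(P)+C\varepsilon.$$
Lemma 3.3 applied to $\hat P_n$ gives $\Delta(\hat P_n)\le\Delta(P)+C\varepsilon$. Applied to $P$, it provides reduced pairs with arbitrarily small excess, which gives $\Delta(\hat P_n)\ge\Delta(P)-C\varepsilon$. ∎

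## 5 Optimality of the rate

We first build laws on $I$ and then turn them into stationary sequences. Given a law $Q$, take independent vectors $Y^{(z)}\sim Q$, fair bits $\beta_{z,j}$ and uniform variables $\omega_i$ on $[0,1]$, all independent. Put
$$X_i=\max\Big\{\omega_i,\ \max_{1\le j\le p}\beta_{i-j,j}Y_j^{(i-j)}\Big\}.\tag{7}$$

**Lemma 5.1** *Let $Q$ have density $q+g$, where $q$ is a probability density and $g$ integrates to zero in each single variable. Put $G(x)=\int_{[0,x]}g$.*

*(i) The sequence (7) is stationary and $(p-1)$-dependent. It is associated if $Q$ is.*

*(ii) It satisfies (A1)–(A3), with a constant that depends only on $p$, $s$ and the Hölder norm of $q+g$.*

*(iii) We have $F_p=F^0+2^{-p}GH$, where $F^0$ and $H$ are distribution functions not depending on $g$, and $H(x)\ge2^{-p^2}\prod x_i$.*

*(iv) The law $P^0$ with distribution function $F^0$ is within $C\|q-1\|_\infty$ of a product law in total variation.*

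**Proof:** Assertion (i) holds because (7) is a nondecreasing function of independent blocks.

The function $F_p$ is the product of $\prod x_i$ and the $2p-1$ factors
$$2^{-\#T_z}\sum_{S\subset T_z}Q(Y_j\le x_{z+j},\ j\in S),\qquad T_z=\{1\le j\le p:\ 1\le z+j\le p\},\quad|z|<p.$$
The mixed derivatives of these factors in distinct variables are nonnegative, and their Hölder norms are controlled by that of $q+g$. Leibniz's rule then bounds the Hölder norm of the density. The term in which every derivative falls on $\prod x_i$ is at least $2^{-p^2}$. Together with (i), this gives (ii).

Only the term with $z=0$ and $S=\{1,\dots,p\}$ depends on $g$, which gives (iii). For $q=1$ and $g=0$ the sequence is independent, and a window involves only $2p-1$ of the vectors $Y^{(z)}$. This gives (iv). ∎

Fix a smooth function $b$ supported in $(1/4,3/4)$ with $b(1/2)=1$. For $0<\kappa<1/2$, let $q_\kappa$ be the average of the two product densities $\prod_i(1\pm\kappa(2x_i-1))$. The terms of odd order in $\kappa$ cancel, so $q_\kappa=1+O(\kappa^2)$.

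**Lemma 5.2** *Let $q_\kappa+g$ be a probability density, with $g$ supported in $R_0=[1/4,3/4]^p$. Put $\eta=\sup_{U\text{ upper}}|\int_Ug|$. If $\eta\le c\kappa^2$ with $c=c(p)$ small enough, then $q_\kappa+g$ is associated.*

**Proof:** Let $Q^\pm$ be the two product laws, let $Q_\kappa$ be their average, and put $v(U)=|U|(1-|U|)$.

Let $\sigma_i$ be the length of the section of $U$ in direction $i$. The law $Q^+$ stochastically dominates the product law in which only coordinate $i$ is tilted, and the uniform law dominates $Q^-$. Hence
$$Q^+(U)-Q^-(U)\ge\kappa\int_U(2x_i-1)\,dx=\kappa\int\sigma_i(1-\sigma_i).$$
The Efron–Stein inequality gives $v(U)\le\sum_i\int\sigma_i(1-\sigma_i)$, so the left side is at least $\kappa v(U)/p$. Since $Q^\pm$ are associated,
$$c_{Q_\kappa}(U,V)\ge\tfrac14\big(Q^+(U)-Q^-(U)\big)\big(Q^+(V)-Q^-(V)\big)\ge\frac{\kappa^2}{4p^2}\,v(U)v(V).$$

It remains to show that adding $g$ changes this covariance by at most $C\eta\,v(U)v(V)$. If $U$ cuts $R_0$, then $v(U)\ge16^{-p}$. If it does not, then $\int_Ug=0$. The claim is therefore clear when both sets cut $R_0$, and when neither does.

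Suppose only $V$ cuts $R_0$. The change is $-Q_\kappa(U)\int_Vg$ if $U\cap R_0=\emptyset$, and $(1-Q_\kappa(U))\int_Vg$ if $U\supset R_0$. In both cases its absolute value is at most $C\eta\,v(U)$. ∎

We use priors with matching moments, a method due to [Lepski et al., 1999]. Here one prior must be very sparse, while the other must often take a small nonzero value.

**Lemma 5.3** *Let $T\ge1$ be an integer and $0<\tau\le1/(2T)$. There are symmetric laws $\pi_0,\pi_1$ on $[-1,1]$, with equal moments up to order $2T$, such that*
$$\pi_0(\theta\ne0)\le4\tau^2T^2,\qquad\pi_1(\theta=-\tau)\ge1/4.$$

**Proof:** Let $l_0,\dots,l_T$ be the Lagrange weights for evaluation at $\tau^2$ from the nodes $y_j=j^2/T^2$. Then $l_0\ge0$, and for $j\ge1$,
$$|l_j|\le\frac{\tau^2T^2}{j^2}\prod_{\substack{1\le i\le T\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{\tau^2T^2}{j^2}\cdot\frac{2(T!)^2}{(T-j)!\,(T+j)!}\le\frac{2\tau^2T^2}{j^2}.$$
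The measures $\sum l_j^+\delta_{y_j}$ and $\delta_{\tau^2}+\sum l_j^-\delta_{y_j}$ agree on polynomials of degree at most $T$. Their common mass lies in $[1,2]$. Normalize them, take them as the laws of $\theta^2$ under $\pi_0$ and $\pi_1$, and give $\theta$ an independent fair sign. ∎

**Theorem 5.4** *There is $M_0(p,s)$ such that the following holds for $M\ge M_0$. Among the $(p-1)$-dependent sequences satisfying (A1)–(A3), consider the hypotheses*
$$H_0:\ \{X_i\}\text{ is associated},\qquad H_1:\ \rho(P)\ge n^{-\gamma}(\log n)^{-9}.$$
*For any tests based on $X_1,\dots,X_n$, the sum of the two maximal error probabilities is at least $1-o(1)$.*

**Proof:** We use the sequences (7). The data are a function of $n+p-1$ independent vectors with law $Q$ and of variables whose law does not depend on $Q$. It is enough to make these vectors indistinguishable. Note also that two lower sets have the same covariance as their complements.

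*The case $p\le3$.* Compare the uniform density with $1-a\prod b'(x_i)$, where $a=n^{-1/2}/\log n$. The $\chi^2$ distance between the two samples is at most $(1+Ca^2)^{n+p}-1\to0$. The first density gives an independent sequence. For the second, Lemma 5.1(iii) shows that the events $\{x_i\le1/2,\ i<p\}$ and $\{x_p\le1/2\}$ have covariance at most $-ca$. By Theorem 2.1, $\rho(P)\ge ca/3$.

*The construction for $p\ge4$.* Put $d=p-1$. Let $N$ be the least multiple of $4$ above $n^{1/(2s+d)}$, and set
$$T=\lceil\log n\rceil,\qquad\tau=T^{-8},\qquad\delta=\tau N^{-s-1},\qquad\kappa^2=\delta T^{-1/6}.$$
For $\mathcal K=\{N/4,\dots,3N/4-1\}^d$ and $\theta\in[-1,1]^{\mathcal K}$, let
$$g_\theta(x)=N^{-s}\,b'(x_p)\sum_{k\in\mathcal K}\theta_k\prod_{i\le d}b'(Nx_i-k_i).$$
For large $n$, the function $q_\kappa+g_\theta$ is a probability density whose Hölder norm is bounded in terms of $p$ and $s$. Draw the $\theta_k$ independently from $\pi_0$, or independently from $\pi_1$.

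*Under $\pi_0$, $H_0$ holds with probability tending to one.* Group the $d$-dimensional cells of side $1/N$ into blocks with $w=\lceil(4\tau^2T^2)^{-1/d}\rceil$ cells per side, allowing shorter blocks at the boundary. The expected number of nonzero $\theta_k$ in a block is at most $2^d$. So every block contains at most $T$ of them, except with probability $N^d2^{dT}/T!\to0$.

By (1), the section of an upper set at a fixed $x_p$ cuts at most $C(N/w)^{d-1}$ blocks. Only those blocks contribute to the integral of $g_\theta$. Since $d\ge3$,
$$\eta\le CN^{-s-d}(N/w)^{d-1}T\le CN^{-s-1}(\tau T)^{4/3}T=C\delta T^{-1/3}=o(\kappa^2).$$
Lemmas 5.2 and 5.1 now give $H_0$.

*Under $\pi_1$, $H_1$ holds with probability tending to one.* With probability tending to one, at least a fifth of the $\theta_k$ equal $-\tau$. Then some level $\{\sum k_i=m\}$ contains at least $cN^{d-1}$ such indices.

Form a lower set of $[0,1]^d$ from two parts: all cells with $\sum k_i<m$, and, for each of these indices, the portion of its cell lying below the center. Let $D_1$ be the product of this set with $[0,1]$, and let $D_2=\{x_p\le1/2\}$.

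By Lemma 5.1(iii), $P-P^0$ is the sum of the signed measures with distribution functions
$$2^{-p}H(x)\,N^{-s-d}\,\theta_k\,b(x_p)\prod_{i\le d}b(Nx_i-k_i).$$
The $k$th measure is carried by the *slab* formed by cell $k$ times $[0,1]$, and its distribution function vanishes near the boundary of that slab. It follows that $P-P^0$ gives mass zero to $D_1$ and to $D_2$. Each selected index contributes at most $-c\tau N^{-s-d}$ to the mass of $D_1\cap D_2$, and the other indices contribute zero. By Lemma 5.1(iv),
$$c_P(D_1,D_2)\le C\kappa^2-c\delta\le-c\delta/2.$$
Since $\delta\ge cn^{-\gamma}(\log n)^{-8}$, Theorem 2.1 gives $H_1$ for large $n$.

*The two mixtures are indistinguishable.* The probabilities of the slabs do not depend on $\theta$. Condition on which slab, if any, contains each vector. By Chernoff's bound, with probability tending to one all the counts satisfy $n_k\le CnN^{-d}\le CN^{2s}$.

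Under either mixture, different slabs are then independent. Given $\theta_k$, a vector in slab $k$ has density $1+\theta_kr_k$ with respect to $Q_\kappa$ conditioned on the slab. Here $r_k$ has mean zero and $|r_k|\le CN^{-s}$.

Expand the product of these densities. Its terms are orthogonal in $L^2$, and those of degree at most $2T$ have the same average under both priors. The squared $L^2$ distance between the two mixture densities in one slab is therefore at most
$$4\sum_{j>2T}\binom{n_k}{j}(CN^{-2s})^j\le4\sum_{j>2T}\frac{C^j}{j!}\le n^{-4}$$
for large $n$. There are at most $n$ slabs, so the total variation distance between the mixtures tends to zero. Together with the two preceding steps, this proves the theorem. ∎

**Corollary 5.5** *Fix $p\ge2$, $s\ge1$ and $M\ge M_0(p,s)$, and consider the sequences satisfying (A1)–(A3). Choose the bandwidth by (A4), and reject association when*
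$$\Delta(\hat P_n)>C_0n^{-\gamma}\log^2n.$$
*For large $n$, this test has level at most $1/n$ over all such sequences with $P$ associated. It has power at least $1-1/n$ whenever $\rho(P)\ge Cn^{-\gamma}(\log n)^{p+2}$. At separation $n^{-\gamma}(\log n)^{-9}$, the sum of the two maximal error probabilities of every test is at least $1-o(1)$.*

*Thus, up to logarithmic factors, the minimax rate for testing association in total variation is $n^{-1/2}$ for $p=2,3$ and $n^{-(s+1)/(2s+p-1)}$ for $p\ge4$.*

**Proof:** The level follows from Theorem 4.2. By Theorem 2.1, the inequality $\Delta(P)\le2C_0n^{-\gamma}\log^2n$ implies $\rho(P)<Cn^{-\gamma}(\log n)^{p+2}$ for a suitable $C$. Theorem 4.2 then gives the power. The last assertion is Theorem 5.4. ∎

**Remark 5.6** We justify the comparison made in Section 1. Consider $n$ independent vectors with density
$$1+N^{-s}\sum_k\theta_k\prod_{i\le p}b'(Nx_i-k_i),\qquad\theta_k=\pm1,\quad N=\lceil n^{1/(2s+p)}\rceil.$$
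If two sign vectors differ in $m$ places, a lower set built as in the proof of Theorem 5.4 separates the two laws by at least $mN^{-s-p-1}/p$. Changing one sign has $\chi^2$ cost $O(1/n)$ per observation. Assouad's lemma [Tsybakov, 2009] then shows that every estimator has worst-case expected error at least $cn^{-(s+1)/(2s+p)}$ in the supremum over upper sets.
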